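# Exact Constraint Identification for Degenerate Nonlinear Programs by Polynomially Many Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known techniques for identifying active constraints and restoring fast convergence in degenerate nonlinear programs work in a neighborhood that can shrink to a point as the problem approaches a more degenerate one. We remove this dependence. Under a strong second-order condition, we compute the solution to accuracy $\varepsilon$ with a multiple of $(\log\log(1/\varepsilon))^2$ linear programs. The multiple is polynomial in the dimensions and in a second-order constant. It is unaffected by small multipliers, small slacks, or nearly dependent constraint gradients. For polynomial data, the inactive, weakly active, and strongly active constraints can therefore be found exactly with polynomially many linear programs. For convex quadratically constrained programs with a strongly convex objective and a Slater point, this task is polynomial-time equivalent to linear programming with coefficients given by arithmetic circuits.

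## 1. Introduction

We study the problem
$$
\min_z\ \phi(z)\quad\text{subject to}\quad g(z)\le 0, \tag{1}
$$
in which $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. With $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$, the multipliers at a solution $z^*$ are the vectors $\lambda$ that satisfy the Karush–Kuhn–Tucker (KKT) conditions
$$
\mathcal L_z(z^*,\lambda)=0,\qquad g(z^*)\le0,\qquad \lambda\ge0,\qquad \lambda^Tg(z^*)=0 .
$$
The active set $\mathcal B=\{i\mid g_i(z^*)=0\}$ has two parts. The *strongly active* set $\mathcal B_+$ contains the indices at which some multiplier is positive, and the *weakly active* set $\mathcal B_0$ contains the rest.

Building on Facchinei, Fischer, and Kanzow [7], Wright [21] showed that a sequence of linear programs recovers $\mathcal B_+$ and $\mathcal B_0$ from any primal-dual point close enough to the solution set. He used this information to obtain superlinear convergence of stabilized sequential quadratic programming (SQP). How close the point must be depends on the smallest nonzero slack, on the sizes of the multipliers, and on the Hoffman constant of the multiplier set.

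These quantities can be arbitrarily bad for small perturbations of a degenerate problem. They can also be doubly exponentially bad for simple data. For example, minimize $\|z\|^2$ subject to $z_1\ge1/4$, $z_{j+1}\ge z_j^2$, and $z_n\ge0$. The last constraint is inactive, with slack $2^{-2^n}$. A method that gains a fixed number of digits per iteration needs exponentially many iterations to resolve it.

The first part of this paper gives a method whose speed is independent of all these quantities. It reaches accuracy $\varepsilon$ after a polynomial multiple of $(\log\log(1/\varepsilon))^2$ linear programs (Theorem 1). The bound holds for strongly convex programs. It also holds uniformly over a neighborhood of any problem, convex or not, that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second-order condition at every multiplier.

The second part treats polynomial data. We find $\mathcal B$, $\mathcal B_+$, and $\mathcal B_0$ exactly with polynomially many linear programs and arithmetic operations (Theorem 2). We then show that the linear programs cannot be avoided, since for strongly convex quadratically constrained programs identification is equivalent to linear programming with circuit coefficients (Theorem 3). In particular, a linear programming algorithm that uses polynomially many rational operations, as sought in Smale's ninth problem [18], would give such an algorithm for exact nonlinear identification.

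Work since [21] has weakened the assumptions for identification and for fast local convergence [6, 9, 12, 13, 16, 22, 23], but the guarantees still depend on error-bound constants of the individual problem. Anitescu's method [3] uses quadratically constrained subproblems, which are themselves instances of the problem solved here. Ye [25] proved a doubly logarithmic bound for a single ball constraint. Renegar [17] proved one for arbitrary polynomial systems, with a factor exponential in the dimension. We know of no earlier bound for degenerate nonlinear programs that is polynomial in both the dimensions and $\log\log(1/\varepsilon)$.

Several ingredients are adapted from other settings. The maximal slacks of Section 4 are a version of the max central path of Allamigeon et al. [2], and charging slow steps to irreversible events follows Vavasis and Ye [20]. The step of Section 5.1 is a regularized form of deflation [13, 14]. The step-length control resembles Abbott's quadratic interval refinement [1]. The main new ingredient is a rule for guessing the active constraints that may be wrong, but only a small number of times.

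We count arithmetic operations and comparisons at unit cost, and we assume that linear programs are solved exactly.

## 2. Assumptions, Notation, and Basic Results

Fix a penalty parameter $c>0$, and define
$$
f_0=\phi,\qquad f_i=\phi+cg_i\quad(i=1,\dots,m),\qquad F=\max_{0\le i\le m}f_i .
$$
Let $\nabla f$ be the matrix with columns $\nabla f_i$, and let $\Pi$ be the unit simplex in $\mathbb R^{m+1}$. For $\pi\in\Pi$ we use the residual
$$
\eta(z,\pi)=\|\nabla f(z)\pi\|^2+F(z)-\pi^Tf(z).
$$

**Assumption 1.** *The point $z^*$ is feasible, and there is a known constant $\kappa\ge2$ such that the following hold on the ball $\|z-z^*\|\le1/\kappa$.*

*(i) Each $\nabla^2f_i$ has norm at most $\kappa$ and Lipschitz constant at most $\kappa$.*

*(ii) We have $F(z)\ge F(z^*)$, and $\|z-z^*\|^2\le\kappa\,\eta(z,\pi)$ for all $\pi\in\Pi$.*

*(iii) For some $\pi^*\in\Pi$ with $\eta(z^*,\pi^*)=0$, we have*
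$$
\sum_i\pi_i^*\nabla^2f_i(z^*)+\kappa\sum_i(\pi_i^*)^2\nabla f_i(z^*)\nabla f_i(z^*)^T\succeq I/\kappa .
$$

Condition (ii) bounds only the primal error. This is why $\kappa$ need not reflect degeneracy, as the next two results show. We speak of the *convex case* when, in addition, $\nabla^2f_i\succeq I/\kappa$ on the ball for every $i$.

**Proposition 1.** *Suppose that each $g_i$ is convex, that $\nabla^2\phi\succeq\gamma I$ with $0<\gamma\le1$, and that some multiplier satisfies $\|\lambda^*\|_1\le c$. Then Assumption 1 holds, and we are in the convex case, for every $\kappa\ge4/\gamma^2$ that satisfies (i).*

*Proof.* Take $\pi^*=(1-\|\lambda^*\|_1/c,\ \lambda^*/c)$. Then (iii) is clear, and $F(z)\ge(\pi^*)^Tf(z)\ge F(z^*)$. For $\pi\in\Pi$ and $d=\|z-z^*\|$, strong convexity of $\pi^Tf$ gives
$$
\tfrac{\gamma}{2}d^2\le\pi^Tf(z^*)-\pi^Tf(z)+\|\nabla f(z)\pi\|\,d
\le F(z)-\pi^Tf(z)+\tfrac1\gamma\|\nabla f(z)\pi\|^2+\tfrac\gamma4d^2 .
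$$
This proves (ii). ∎

The *strong second-order condition* at a multiplier $\lambda$, used by Hager [11], requires $\mathcal L_{zz}$ to be positive definite on the subspace orthogonal to all $\nabla g_i$ with $\lambda_i>0$.

**Proposition 2.** *Let $\bar z$ be a KKT point of a reference problem at which MFCQ holds and every multiplier satisfies the strong second-order condition. Consider problems whose Hessians obey a fixed Lipschitz bound. There are $c$, $\kappa$, and a ball around $\bar z$ such that every such problem close enough to the reference problem, in the $C^2$ norm on this ball, has a point $z^*$ satisfying Assumption 1 with these same constants. Moreover, $z^*\to\bar z$ as the perturbation tends to zero.*

*Proof.* MFCQ bounds the multipliers of the reference problem, so we can take $c>2\max\|\lambda\|_1$. The set $\bar\Pi$ on which the reference residual vanishes at $\bar z$ consists of the vectors $(1-\|\lambda\|_1/c,\lambda/c)$. It is compact, and $\pi_0>1/2$ on it. By Finsler's lemma and compactness, there are $M,\gamma>0$ such that
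$$
\sum_i\pi_i\nabla^2f_i+M\sum_i\pi_i^2\nabla f_i\nabla f_i^T\succeq2\gamma I \tag{2}
$$
for the reference problem at $\bar z$ and all $\pi\in\bar\Pi$.

For a perturbed problem and a pair $(z,\pi)$ with $z$ in the ball, set
$$
\psi(y)=M^{-1}\sum_i\pi_i\exp\big(M(f_i(y)-f_i(z))\big).
$$
If the ball, the perturbation, and a number $\zeta>0$ are small enough, then $\eta(z,\pi)\le\zeta$ forces $\pi$ to be close to $\bar\Pi$. By continuity and $\pi_i\ge\pi_i^2$, we then have $\pi_0>0$, the matrix in (2) is at least $\gamma I$ at $(z,\pi)$, and $\nabla^2\psi\succeq\gamma I$ on the ball.

If $y$ is in the ball and $F(y)\le F(z)$, then
$$
\psi(y)-\psi(z)\le M^{-1}\sum_i\pi_i\big(e^{M(F(z)-f_i(z))}-1\big)\le C\big(F(z)-\pi^Tf(z)\big)
$$
with a uniform constant $C$. Since $\nabla\psi(z)=\nabla f(z)\pi$, the argument of Proposition 1 yields
$$
\|y-z\|^2\le C'\eta(z,\pi). \tag{3}
$$
After enlarging $C'$, this also holds when $\eta(z,\pi)>\zeta$.

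For the reference problem, (3) with $z=\bar z$ shows that $\bar z$ is the only minimizer of $F$ on the closed ball. A minimizer $z^*$ for a perturbed problem therefore tends to $\bar z$. It is interior, so $\eta(z^*,\pi^*)=0$ for some $\pi^*$, and $\pi_0^*>0$ shows that it is feasible. For $\kappa$ large enough, (ii) follows from (3) with $y=z^*$, and (iii) follows from the perturbed form of (2). ∎

Assumption 1 is in force from now on. We write
$$
F^*=F(z^*),\qquad s_i=F^*-f_i(z^*)\ge0,\qquad a_i=\nabla f_i(z^*),
$$
so that $\sum_i\pi_i^*a_i=0$ and $\pi_i^*s_i=0$. We also set
$$
H=(n+m)\kappa,\qquad E=2n\kappa,\qquad \theta=11E .
$$
The relation $x\lesssim y$ means $x\le H^Cy$ for an absolute constant $C$, while $O(\cdot)$ hides only absolute constants.

We measure accuracy in base $K=H^{C_0}$, where $C_0$ is a sufficiently large absolute integer. None of the exponents hidden in $\lesssim$ depends on $C_0$. A point $z$ has *depth* $t$ if $\|z-z^*\|\le K^{-t}$. The algorithm starts from a point of depth 4, so its starting radius depends only on $n$, $m$, and $\kappa$.

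## 3. Testing and Refining an Estimate

### 3.1. A Test for Accuracy

Given $z$ and $\delta>0$, put $l_i(w)=f_i(z)+\nabla f_i(z)^Tw$ and solve the dual pair of linear programs
$$
\tau=\min_{\|w\|_\infty\le2\delta}\ \max_i l_i(w)=\max_{\pi\in\Pi}\ \big[\pi^Tf(z)-2\delta\|\nabla f(z)\pi\|_1\big]. \tag{4}
$$
Let $w$ and $\pi$ be solutions. We say that $(z,\delta)$ *passes* if $\|\nabla f(z)\pi\|_1\le2E\delta$.

**Lemma 1.** *Suppose that $\|z-z^*\|\le1/K$ and $\delta\le1/K$.*

*(a) If $\|z-z^*\|\le\delta$, then $(z,\delta)$ passes, $|\tau-F^*|\le E\delta^2$, and $F(z+w)\le F^*+2E\delta^2$.*

*(b) If $(z,\delta)$ passes, then $\|z-z^*\|\le K\delta$.*

*(c) If $(z,\delta)$ does not pass, then $F(z+w)\le F(z)-3E\delta^2$.*

*Proof.* On the box in (4), each $l_i$ differs from $f_i(z+\cdot)$ by at most $E\delta^2$.

In case (a), the box contains $e=z^*-z$. Hence
$$
F^*-E\delta^2\le F(z+w)-E\delta^2\le\tau\le F^*+E\delta^2 .
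$$
Moreover, $\tau+\delta\|\nabla f(z)\pi\|_1\le\pi^Tl(e)\le F^*+E\delta^2$, so the pair passes.

In case (b), complementary slackness gives $\pi^Tl(w)=\tau$. Thus $F(z+w)-\pi^Tf(z+w)\le2E\delta^2$. We also have $\|\nabla f(z+w)\pi\|\lesssim\delta$. Assumption 1(ii) at $z+w$ now gives $\|z-z^*\|\lesssim\delta$.

In case (c), the right side of (4) shows that $\tau\le F(z)-4E\delta^2$. ∎

### 3.2. Gaining One Digit

**Lemma 2.** *There is a procedure Refine that turns a point of depth $t\ge4$ into a point of depth $t+1$ by solving $O(K^4)$ linear programs of the form (4). In the convex case, one linear program with $O(mn\log H)$ variables and constraints suffices.*

*Proof.* Solve (4) with $\delta=K^{-t}$ and replace $z$ by $z+w$, so that $F(z)\le F^*+2EK^{-2t}$. Then take steps from (4) with $\delta=K^{-t-2}$ until the pair passes. Up to $K^4$ such steps keep $z$ within $1/K$ of $z^*$. By Lemma 1(c) and $F\ge F^*$, the pair passes before that many have been taken. Lemma 1(b) then gives depth $t+1$.

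For the convex case we use a polyhedral approximation in the spirit of Ben-Tal and Nemirovski [5], based on Yarotsky's formula for the square [24]. For $|x|\le1$, let
$$
\chi(x)=\min\Big\{y_0-\sum_{j=1}^p4^{-j}y_j\ \Big|\ |x|\le y_0\le1,\ \ 0\le y_j\le2\min(y_{j-1},1-y_{j-1})\Big\}.
$$
With $b(y)=y-y^2$, the constraints imply $4b(y_{j-1})\ge y_j+b(y_j)$, with equality when $y_j$ is at its upper bound. Telescoping gives $x^2\le\chi(x)\le x^2+4^{-p}$.

An $LDL^T$ factorization gives $w^T\nabla^2f_i(z)w=\sum_kd_{ik}(v_{ik}^Tw)^2$, where $1/\kappa\le d_{ik}\le\kappa$ and $\|v_{ik}\|\le\kappa$. Put $\delta=K^{-t}$ and $R=n\kappa\delta$. For a suitable $p=O(\log H)$, the function
$$
l_i(w)+\tfrac12R^2\sum_kd_{ik}\,\chi(v_{ik}^Tw/R)
$$
differs from $f_i(z+w)$ by at most $\delta^2/K^3$ when $\|w\|_\infty\le\delta$. Here we use $\delta\le K^{-4}$ to bound the cubic remainder.

Minimizing the maximum of these functions over that box is a linear program of the stated size. Its solution satisfies $F(z+w)\le F^*+2\delta^2/K^3$, and strong convexity gives $\|z+w-z^*\|\le\delta/K$. ∎

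## 4. Guessing the Active Constraints

The active set may be undetectable at the current depth. We therefore look for something weaker: weights that dominate one multiplier and make all the true slacks negligible. A positive vector $\omega\in\mathbb R^{m+1}$ is *valid to depth $t$* if
$$
\pi_i^*\le\omega_i\le\theta\quad\text{and}\quad\omega_is_i\le\theta K^{-2t}\qquad\text{for all } i. \tag{5}
$$

### 4.1. Maximal Slacks

For $\epsilon\ge0$, define
$$
u_i(\epsilon)=\max\big\{s_i+\epsilon-a_i^Tv\ \big|\ a_j^Tv\le s_j+\epsilon\ \text{ for all } j,\ \ \|v\|_\infty^2\le\epsilon\big\}.
$$
This function is nondecreasing. It is concave because the constraints are jointly convex in $(v,\epsilon)$. Taking $v=0$ gives $u_i(\epsilon)\ge s_i+\epsilon$, and it follows that $u_i(\epsilon)/\epsilon$ is nonincreasing. The nonnegative numbers $\pi_j^*(s_j+\epsilon-a_j^Tv)$ sum to $\epsilon$, so $\pi_i^*u_i(\epsilon)\le\epsilon$.

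Consequently, both
$$
U_i(t)=u_i(K^{-2t})\quad\text{and}\quad V_i(t)=K^{-2t}/U_i(t)
$$
are nonincreasing in $t$, and
$$
s_i\le U_i(t),\qquad \pi_i^*\le V_i(t)\le1. \tag{6}
$$

To estimate $U_i(t)$ from a point $z$ of depth $t\ge1$, take $\delta=K^{-t}$ and obtain $\tau$ from (4). Put $\sigma_j(w)=\tau+6E\delta^2-l_j(w)$, and solve
$$
\tilde U_i(t)=\max\{\sigma_i(w)\mid\sigma(w)\ge0,\ \|w\|_\infty\le2\delta\}. \tag{7}
$$

**Lemma 3.** *We have $U_i(t)\le\tilde U_i(t)\le\theta\,U_i(t)$.*

*Proof.* For $w$ in the box, let $v=z+w-z^*$, so that $\|v\|_\infty\le3\delta$. Expanding $f_j(z+w)$ about both $z$ and $z^*$ gives
$$
|l_j(w)-F^*+s_j-a_j^Tv|\le4E\delta^2 .
$$
With Lemma 1(a), we obtain
$$
s_j+\delta^2-a_j^Tv\le\sigma_j(w)\le s_j+\theta\delta^2-a_j^Tv .
$$
Every $v$ with $\|v\|_\infty\le\delta$ arises in this way, and $\theta\ge9$. Hence
$$
u_i(\delta^2)\le\tilde U_i(t)\le u_i(\theta\delta^2)\le\theta u_i(\delta^2).\qquad∎
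$$

### 4.2. The Guessing Procedure

Over $h$ digits, the product $U_iV_i$ falls by the factor $K^{-2h}$. We observe which of the two factors has just fallen more, and guess that the quantity it bounds in (6) is negligible for the next $h$ digits.

> **Procedure Guess$(z,t,h)$**, for $z$ of depth $t$ and $1\le h<t$
>
> 1. Compute $\tilde U_i(t)$ and $\tilde U_i(t-h)$ for all $i$ from (7).
> 2. Set $\mathcal A=\{i\mid\tilde U_i(t)\le K^{-h}\tilde U_i(t-h)\}$.
> 3. Return $\omega_i=\theta K^{-2t}/\tilde U_i(t)$ for $i\in\mathcal A$, and $\omega_i=\theta K^{-2(t+h)}/\tilde U_i(t)$ for $i\notin\mathcal A$.

Call a set of depths *$h$-spaced* if any two of its elements differ by at least $h/2$.

**Lemma 4.** *Fix $h$. An $h$-spaced set of depths $t$ at which Guess can return weights that are not valid to depth $t+h$ has at most $8(m+1)$ elements.*

*Proof.* Define $R_i(t)=U_i(t)/s_i$ if $s_i>0$, and $R_i(t)=V_i(t)/\pi_i^*$ if $\pi_i^*>0$. At most one of these definitions applies to each $i$. Where defined, $R_i$ is nonincreasing and at least 1. We claim that invalid weights imply, for some $i$,
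$$
R_i(t)<K^{2h}\quad\text{and}\quad R_i(t)\le K^{-h/2}R_i(t-h). \tag{8}
$$
We use Lemma 3 and $\theta\le K^{1/2}$ throughout.

If $i\in\mathcal A$, then $V_i(t)\le\omega_i\le\theta V_i(t)$ and $U_i(t)\le K^{-h/2}U_i(t-h)$. The first condition in (5) holds by (6). The second can fail at depth $t+h$ only if $s_i>K^{-2h}U_i(t)$, and then (8) holds.

If $i\notin\mathcal A$, then $K^{-2h}V_i(t)\le\omega_i\le\theta K^{-2h}V_i(t)$. We also have $\theta U_i(t)>K^{-h}U_i(t-h)$, which gives $V_i(t)\le K^{-h/2}V_i(t-h)$. The second condition in (5) holds at depth $t+h$ by (6). The first can fail only if $\pi_i^*>K^{-2h}V_i(t)$, and again (8) holds.

Now suppose that one index satisfies (8) at $h$-spaced depths $t_1<\dots<t_9$. Since $t_{j+2}-h\ge t_j$, we have $R_i(t_{j+2})\le K^{-h/2}R_i(t_j)$. Therefore $R_i(t_9)\le K^{-2h}R_i(t_1)<1$, a contradiction. ∎

The lemma does not limit how often $\mathcal A$ changes. It limits only how often the choice of $\mathcal A$ does harm.

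## 5. Long Steps and Doubly Logarithmic Complexity

### 5.1. A Stabilized Step

With valid weights, all the constraints can be treated as equations. Their linearization locates $z^*$ along the directions with large singular values. In the remaining directions, we use the fact that the Jacobian at $z^*$ has nearly low rank.

Let $z$ have depth $t$, let $\delta=K^{-t}$, and obtain $\tau$ from (4). Define
$$
r_i=\omega_i(f_i(z)-\tau),\qquad J=\operatorname{diag}(\omega)\nabla f(z)^T,
$$
and let $D(w)$ be the matrix with rows $\omega_i(\nabla^2f_i(z)w)^T$. Given $\rho>0$, set $\alpha=\delta/\rho$ and
$$
P=\alpha^2(\alpha^2I+JJ^T)^{-1},\qquad Q=\alpha^2(\alpha^2I+J^TJ)^{-1}.
$$
The step is any solution of the linear least-squares problem
$$
\min_w\ \big\|\alpha^{-2}QJ^T(r+Jw)\big\|^2+\big\|P(J+D(w))Q\big\|_F^2 . \tag{9}
$$
We write $J_*$, $P_*$, $Q_*$ for the corresponding matrices at $z^*$.

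**Lemma 5.** *Suppose that $\omega$ is valid to depth $t$, that $\delta\le\rho\le1/K$, and that $J_*$ has no singular value in $(\rho\delta,\ \delta/\rho^2)$. Then the solution of (9) satisfies $\|z+w-z^*\|\le K\rho\delta$.*

*Proof.* We first bound the residual of (9) at $e=z^*-z$. Since $\|J-J_*\|\lesssim\delta$, every singular value $\sigma$ of $J$ satisfies either $\sigma\lesssim\delta$ or $\sigma\ge\delta/(2\rho^2)$. The corresponding singular value of $PJ=JQ$ is at most $\min(\sigma,\alpha^2/\sigma)$. The same reasoning applies at $z^*$, so
$$
\|JQ\|,\quad\|J_*Q_*\|,\quad\|J_*Q\|\ \lesssim\ \delta. \tag{10}
$$
The identity
$$
P-P_*=\alpha^{-2}P\big[(J_*-J)J_*^T+J(J_*-J)^T\big]P_*
$$
now gives $\|P-P_*\|\lesssim\rho^2$. In the same way, $\|Q-Q_*\|\lesssim\rho^2$.

Each singular value $\sigma$ of $J_*$ yields a singular value of $P_*J_*Q_*$ that is at most $\min(\sigma,\alpha^4/\sigma^3)\le\rho\delta$. From
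$$
PJ_*Q=P_*J_*Q_*+(P-P_*)J_*Q+P_*J_*(Q-Q_*),
$$
we obtain $\|PJ_*Q\|\lesssim\rho\delta$. Because $\|J+D(e)-J_*\|\lesssim\delta^2\le\rho\delta$, the second residual in (9) is $\lesssim\rho\delta$.

Taylor's theorem, (5), and Lemma 1(a) give $\|r+Je\|\lesssim\delta^2$. Since $\|\alpha^{-2}QJ^T\|\le1/\alpha$, the first residual is also $\lesssim\rho\delta$.

Next we bound the linear part of (9) from below. This linear part is the map $x\mapsto((I-Q)x,\ PD(x)Q)$. Let $\|x\|=1$ and put
$$
\beta=\|(I-Q)x\|+\|PD(x)Q\|,\qquad v=Qx,\qquad \mu_i=\pi_i^*/\omega_i .
$$
We have $\|\mu\|_\infty\le1$ and $J_*^T\mu=0$. Thus $P_*\mu=\mu$ and $\|P\mu-\mu\|\lesssim\rho^2$, which implies
$$
\Big|x^T\sum_i\pi_i^*\nabla^2f_i(z)\,v\Big|=|\mu^TD(x)Qx|\lesssim\beta+\rho^2 .
$$
Since $\|x-v\|\le\beta$ and $\|v\|\le1$, it follows that
$$
v^T\sum_i\pi_i^*\nabla^2f_i(z^*)\,v\lesssim\beta+\rho .
$$
By (5) and (10), we also have $\sum_i(\pi_i^*a_i^Tv)^2\le\|J_*v\|^2\lesssim\delta^2$. Assumption 1(iii) therefore gives $\|v\|^2\lesssim\beta+\rho$. As $\|v\|\ge1-\beta$ and $\rho\le1/K$, we conclude that $1\lesssim\beta$.

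The minimizer $w$ has residual no larger than that of $e$. The two estimates together give $\|w-e\|\lesssim\rho\delta$. ∎

### 5.2. Controlling the Step Length

A *jump* is a procedure that takes a point of depth $t$ and an integer $h\ge2$, and either fails or returns a point of depth $t+h$. We use the following loop with two different jumps.

> **Procedure Double$(z,t,t_{\rm end},\text{Jump})$**
>
> Set $h\leftarrow1$. While $t<t_{\rm end}$, perform the following pass.
> 1. If $h=1$, call Refine. Otherwise call Jump$(z,t,h)$.
> 2. On failure, set $h\leftarrow h/2$.
> 3. On success, replace $z$ by the returned point, set $t\leftarrow t+h$, and then set $h\leftarrow2h$.
>
> Return $z$.

Fix a target depth $T\ge5$, and let $L=\lfloor\log_2T\rfloor+1$.

**Lemma 6.** *Suppose that Double starts at a depth $t_0\ge4$ with $t_{\rm end}-t_0\le T$. Then every pass has $h\le T$ and $t\ge h+3$. Suppose also that, for each $h$, every $h$-spaced set of depths below $t_{\rm end}$ at which Jump can fail has at most $q$ elements. Then Double stops after at most $(2q+1)L$ passes.*

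*Proof.* A pass with step $h$ is preceded by successes with steps $1,2,\dots,h/2$. Hence $t_0+h-1\le t<t_{\rm end}$, which proves the first claim. In particular, at most $L$ step lengths occur.

Between two failures with step $h$ there is a success with step $h/2$. The depths of these failures are therefore $h$-spaced, so there are at most $qL$ failures in all. At any time, the number of successes exceeds the number of failures by $\log_2h\le L$. ∎

### 5.3. The Algorithm

> **Procedure Inner$_\omega(z,t,h)$**
>
> 1. Solve (9) with $\rho=K^{-h-2}$ to obtain $w$.
> 2. If $\|w\|_\infty\le2K^{-t}$ and $(z+w,\ K^{-t-h-1})$ passes, return $z+w$. Otherwise fail.

> **Procedure Outer$(z,t,h)$**
>
> 1. Set $\omega\leftarrow$ Guess$(z,t,h)$.
> 2. Run Double$(z,t,t+h,\text{Inner}_\omega)$ for at most $(24n+1)L$ passes.
> 3. If it has stopped, return its output. Otherwise fail.

> **Algorithm LL**
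>
> Given $z^0$ of depth 4, return Double$(z^0,4,T,\text{Outer})$.

**Theorem 1.** *Under Assumption 1, Algorithm LL returns a point of depth $T$. It makes $O(m(m+n)L^2)$ calls in total to Refine and to solvers for (4), (7), and (9). Thus, for $\varepsilon\le K^{-5}$, a point within $\varepsilon$ of $z^*$ is found with*
$$
\big((n+m)\kappa\big)^{O(1)}\,\big(\log\log(1/\varepsilon)\big)^2
$$
*linear programs, each having $O(n+m)$ variables and constraints. In the convex case, it is found with*
$$
O\Big(m(m+n)\big(\log\log(1/\varepsilon)\big)^2\Big)
$$
*linear programs, each having $O(mn\log H)$ variables and constraints. The other work per linear program is $O(1)$ evaluations of the functions and their first two derivatives, and a number of arithmetic operations polynomial in its size.*

*Proof.* By Lemma 1(b), any point returned by Inner$_\omega$ has depth $t+h$, whether or not $\omega$ is valid. Both Inner$_\omega$ and Outer are therefore jumps, and every depth recorded by the algorithm is correct.

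We show that Outer succeeds whenever Guess returns weights valid to the requested depth. During the inner run, $\omega$ and hence $J_*$ are fixed, and $\omega$ is valid to the depth of every pass. Consider a pass of this run with depth $t$ and step $h\ge2$. Lemma 6 gives $\delta\le\rho$.

If the singular value hypothesis of Lemma 5 holds, then $z+w$ has depth $t+h+1$, and Inner$_\omega$ succeeds by Lemma 1(a). Failure therefore requires a nonzero singular value $\sigma$ of $J_*$ with
$$
t-2h-4<-\log_K\sigma<t+h+2 .
$$
For each $\sigma$, this confines $t$ to an open interval of length $3h+6\le6h$. Such an interval contains at most 12 depths of an $h$-spaced set, and there are at most $n$ nonzero singular values. Lemma 6 with $q=12n$ shows that the inner run stops within its budget.

By Lemma 4, we may now apply Lemma 6 to the outer run with $q=8(m+1)$. That run has $O(mL)$ passes, each of which makes $O(m+nL)$ calls. The required powers of $K$ are maintained by repeated squaring and $O(1)$ multiplications per pass. The remaining claims follow from Lemma 2 with $T=\lceil\log_K(1/\varepsilon)\rceil$. ∎

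## 6. Exact Identification

### 6.1. Polynomial Data

Suppose now that $\phi$ and $g$ are polynomials with rational coefficients, with degrees written in unary. Let $S$ be the total bit size of these polynomials and of rational $c$, $\kappa$, and $z^0$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $z^0$ has depth 4. Then $\mathcal B$, $\mathcal B_+$, and $\mathcal B_0$ can be computed exactly with $(S\kappa)^{O(1)}$ arithmetic operations and linear programs having $O(n+m)$ variables and constraints. In the convex case, $S^{O(1)}$ operations and linear programs of size $S^{O(1)}$ suffice.*

*Proof.* By Assumption 1, the system
$$
\|z-z^0\|^2\le(2\kappa)^{-2},\quad g(z)\le0,\quad\pi\in\Pi,\quad\nabla f(z)\pi=0,\quad\sum_{i\ge1}\pi_ig_i(z)=0
$$
is solvable, and all its solutions have $z=z^*$. For each $i$, append further variables and conditions as follows.

- If $i\notin\mathcal B$, append $\xi g_i(z)=-1$.
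- If $i\in\mathcal B_+$, append the KKT conditions for a vector $\lambda$, together with $\xi\lambda_i=1$.
- If $i\in\mathcal B_0$, append $\nabla\phi(z)^Ty=0$, $\nabla g_i(z)^Ty\ge1$, and $\nabla g_j(z)^Ty\ge0$ for $j\in\mathcal B$.

Each extended system is solvable. In the third case this follows from linear programming duality, because the maximum of $\lambda_i$ over all multipliers is zero.

By Theorem A in the appendix, each system has a solution of $\ell_1$ norm at most $\Gamma=2^{2^p}$, where $p$ is a fixed polynomial in $S$. Enlarge $p$ so that $\Gamma\ge m+8$ and $\Gamma$ bounds the first two derivatives of $\phi$ and $g$ on the unit ball around $z^0$.

Run Algorithm LL with $T=6\cdot2^p$, so that $L=O(p)$. Its output satisfies $\|z-z^*\|\le\Gamma^{-6}$. Every inactive constraint has $g_i(z^*)\le-1/\Gamma$, so
$$
\mathcal B=\{i\mid g_i(z)\ge-\Gamma^{-2}\}.
$$
For each $i\in\mathcal B$, test the following linear system, which is of the kind used in [21]:
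$$
0\le\lambda\le\Gamma\mathbf 1,\quad\lambda_j=0\ \ (j\notin\mathcal B),\quad\lambda_i\ge1/\Gamma,\quad\|\mathcal L_z(z,\lambda)\|_\infty\le\Gamma^{-3}. \tag{11}
$$
For $\|\lambda\|_\infty\le\Gamma$, we have $\|\mathcal L_z(z,\lambda)-\mathcal L_z(z^*,\lambda)\|\le\Gamma^{-3}$. If $i\in\mathcal B_+$, the multiplier from the second extended system therefore solves (11). If $i\in\mathcal B_0$, a solution of (11) and the vector $y$ from the third system would give
$$
1/\Gamma\le\lambda_i\le y^T\mathcal L_z(z^*,\lambda)\le2\Gamma^{-2},
$$
which is false. Thus (11) is solvable exactly when $i\in\mathcal B_+$. ∎

If the linear programs are solved by the randomized method of [15], the expected total number of arithmetic operations is $(S\kappa)^{O(1)}\exp\big(O(\sqrt{(n+m)\log(n+m)})\big)$.

### 6.2. Equivalence with Linear Programming

We compare two problems.

- **Identification.** The input is a problem (1) with rational convex quadratic data and positive definite $\nabla^2\phi$, together with a rational strictly feasible point. The output is $(\mathcal B,\mathcal B_+,\mathcal B_0)$.
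- **Circuit LP.** The input is a circuit with gates $+,-,\times$ that computes the entries of $A$ and $b$ from the constant 1. The question is whether $Ax\le b$ is solvable.

The second reduction below simulates circuit gates by convex constraints, as do Tarasov and Vyalyi [19]. Related simulations by quadratic programs appear in [8].

**Theorem 3.** *Identification and Circuit LP are equivalent under polynomial-time Turing reductions. Circuit LP already reduces to deciding whether one specified constraint is active.*

*Proof.* We first reduce Identification to Circuit LP. The strictly feasible point $\bar z$ gives the bound
$$
\|\lambda^*\|_1\le\frac{\phi(\bar z)-\min_{\mathbb R^n}\phi}{\min_i(-g_i(\bar z))}.
$$
Proposition 1 therefore applies with computable $c$ and $\kappa$ of polynomial bit size. The ellipsoid method [10], applied to the strongly convex function $F$, finds a point of depth 4 in polynomial time.

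Now run the algorithm of Theorem 2, storing each number as a ratio of two gates in a shared circuit. Comparisons are special cases of Circuit LP. To solve a linear program, write it as a primal-dual feasibility system. Turn its inequalities into equations one at a time, keeping each change that preserves feasibility. The resulting equations define a minimal face, and Gaussian elimination gives a point in it.

For the converse, we transform an instance of Circuit LP in three steps.

*Step 1: a strict homogeneous system.* If $Ax\le b$ is infeasible, Farkas' lemma and Cramer's rule give an integer vector $y\ge0$ with $A^Ty=0$, $b^Ty\le-1$, and $\|y\|_1\le R$. Here $R$ can be computed by polynomially many squarings. It follows that $Ax\le b$ is solvable exactly when
$$
RAx<(Rb+\mathbf 1)x_0,\qquad x_0>0
$$
is solvable. After renaming, the question is whether a system $v_i^Tx<0$ (for all $i$) has a solution.

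*Step 2: a circuit of small squarings.* We construct affine forms $\xi_j(y_1,\dots,y_{j-1})$ for $j=1,\dots,N$, and define $y^*$ by $y_j^*=\xi_j(y^*)^2$. Each original gate is represented as a ratio, with positive denominator, of two signed sums evaluated at $y^*$. Each sum has at most four terms, and each term is a variable or 1.

To multiply two such sums $\alpha$ and $\beta$, introduce variables with the forms $\epsilon(\alpha+\beta)$ and $\epsilon(\alpha-\beta)$. The difference of these variables has the value $4\epsilon^2\alpha\beta$. The factor $4\epsilon^2$ cancels in the usual formulas for sums and products of fractions.

Clear the denominators of each $v_i$, using the same number of multiplications for each entry. Then add one variable for each entry, with index $j(i,k)$ and form equal to $\epsilon$ times that entry. Up to a positive rescaling of each $v_i$, we now have $v_{ik}=\xi_{j(i,k)}(y^*)$.

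The number $N$ does not depend on $\epsilon$, and we set $\epsilon=1/(32N)$. On $[0,1]^N$, both $|\xi_j|$ and $\|\nabla\xi_j\|_1$ are at most $8\epsilon\le1/4$. In particular, $y^*\in[0,1]^N$.

*Step 3: the program.* Minimize $\|x\|^2+\|y\|^2+\tau^2+\tau+4\sum_jy_j$ subject to
$$
\xi_j(y)^2\le y_j\ \ (\text{all } j),\qquad
\sum_k\Big[\big(x_k+\xi_{j(i,k)}(y)\big)^2-y_{j(i,k)}\Big]\le\tau\ \ (\text{all } i),\qquad\tau\le0. \tag{12}
$$
The point $x=0$, $y=\mathbf 1$, $\tau=-1/2$ is strictly feasible.

At $y=y^*$, the middle constraints become $\|x\|^2+2v_i^Tx\le\tau$. Let $(x^*,\tau^*)$ minimize $\|x\|^2+\tau^2+\tau$ under these constraints alone, and let $\lambda$ be a corresponding multiplier. The optimal value is at most zero, so
$$
\tau^*\le0,\qquad\|x^*\|\le1/2,\qquad\sum_i\lambda_i=2\tau^*+1\le1 .
$$
If $\tau^*<0$, then $x^*$ solves the strict system. Conversely, a small multiple of a solution of the strict system gives a negative objective value, and hence $\tau^*<0$.

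It remains to show that $(x^*,y^*,\tau^*)$ solves the full program. Assign $\lambda$ to the middle constraints in (12), and assign zero to the last. The middle constraints then contribute at most $1+16N\epsilon=3/2$ in absolute value to each component of the Lagrangian's gradient in $y$.

The stationarity condition for multipliers $\nu$ of the first group thus has the form $\nu=d+M\nu$. Here $d\in[5/2,15/2]^N$, and $M$ has columns $2\xi_j(y^*)\nabla\xi_j$, so $\|M\|_\infty\le128N\epsilon^2\le1/8$. The solution satisfies $\|\nu\|_\infty<9$, and therefore $\nu_j>5/2-9/8>0$ for every $j$.

The KKT conditions hold, and convexity gives optimality. The constraint $\tau\le0$ is thus inactive exactly when $Ax\le b$ is solvable. ∎

## 7. Summary and Possible Extensions

Under Assumption 1, degeneracy and near-degeneracy do not prevent a doubly logarithmic complexity bound, provided that linear programs can be solved. For polynomial data, this bound turns asymptotic identification into exact identification with a polynomial number of linear programs.

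One factor $\log\log(1/\varepsilon)$ in Theorem 1 is necessary. For rational polynomial data, an arithmetic operation or a basic solution of a linear program of fixed size increases bit lengths by a bounded factor. Approximating a quadratic irrational to accuracy $\varepsilon$ requires bit length of order $\log(1/\varepsilon)$. We do not know whether the second factor can be removed.

Two other questions remain open. First, Proposition 2 uses a stronger second-order condition than [21], and we have not obtained a uniform bound under the weaker one. Second, Theorem 3 requires a strongly convex objective and a strictly feasible point. Removing these requirements would show that all of convex quadratically constrained programming reduces exactly to linear programming. The obstacle is that curvature may then come from constraints whose multipliers have many different, unknown magnitudes.

Finally, the constants in Algorithm LL were chosen to simplify the proofs, and we make no claim about its performance in floating-point arithmetic.

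## Appendix. A Bound from Real Algebraic Geometry

The proof of Theorem 2 uses the following consequence of the explicit estimates of Basu and Roy [4].

**Theorem A.** *There is an absolute constant $C$ with the following property. Consider $q$ polynomial equations and weak inequalities in $k$ real variables, with degrees at most $d\ge2$ and integer coefficients of bit size at most $b$. If the system is solvable, it has a solution of norm at most $2^{(b+\log_2q)\,d^{Ck}}$.*
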